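# From Reward Paths to Markovian States: A Short Proof of Minimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning agent needs a state that is Markovian and preserves optimal actions. Xu, Maasch and Gan (2026) build one from a time series causal graph by a backward recursion, and state that it is valid and minimal. We give a direct proof that bypasses their four-condition graphical criterion. Validity can be read off the recursion. Minimality follows from two explicit environments: one penalizes disagreement, and the other has a single nonconstant observation. The argument also shows that the constructed state is contained in every universally valid state.

The printed theorem needs a correction, since a three-step graph has a removable variable in its initial state. We prove validity for all graphs and minimality for exactly the graphs on which it holds. We also show that the four-condition criterion fails in both directions, and replace it by an exact criterion with two conditions.

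## 1 Introduction

Dynamic programming requires a state that summarizes the past. When observations have delayed effects, the latest observation is too little and a window of observations is usually too much. A causal graph suggests a precise question: *which observations must be kept, and for how long?*

Xu, Maasch and Gan (2026), henceforth XMG, answer with a backward construction. Their Theorem 4.2 states that its output is valid, and that deleting any variables from it destroys validity in some environment consistent with the graph. Their proof, the only one we know, has three parts:

- a graphical criterion (their Theorem 4.1), which includes a condition on maximal cliques of a moral graph;
- a parent-inclusion lemma;
- an induction that applies this lemma at each time.

The result needs much less. The recursion retains everything required to sample the next state, which gives validity. For minimality, a variable that can change the best action must be observed. A variable that is merely waiting to be used cannot be forgotten and later recovered without breaking the Markov property.

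The last argument is unavailable at time 0, when there is no past to forget, and there the printed theorem can fail (Example 1). It therefore cannot be proved verbatim. We add a condition on the initial state and show that this condition is necessary. Under the action convention used in XMG's proof, it holds whenever each reward has a parent among the current observations.

**Contributions**

1. *A short proof of validity and minimality* (Theorem 1). The proof is all of Appendix B. It uses no separation theory and no lemma from another paper.
2. *Counterexamples* to the printed minimality theorem and to both directions of the printed criterion (Section 4.2).
3. *Exact replacements.* Theorem 2 characterizes universally valid states. Corollary 3 decides minimality for arbitrary edges from actions to the next observations. Theorem 1 depends on neither.

## 2 Related Works

**States from Causal Graphs.** The construction and the definition of validity are due to XMG. Their parent-inclusion lemma rewards an action for matching a bit, and our agreement model extends that test across several decisions. Our validity argument is the sampling argument underlying both the forward interface of a dynamic Bayesian network (Murphy, 2002) and the reward-ancestor abstraction of Zhang et al. (2020). Blach Andersen and Zhao (2025) express memorylessness by graph separation, as does the second condition of Theorem 2.

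**Requisite Observations in Influence Diagrams.** Shachter (1998), Nielsen and Jensen (1999), and Nilsson and Lauritzen (2000) study which observations a decision needs. Nielsen and Jensen point out that a variable can affect the optimal value without affecting the optimal decision, which is the phenomenon behind Example 1. Our sets $\mathcal R_t$ and $D_t$ adapt their relevant utilities and required variables. Van Merwijk, Carey and Everitt (2022) prove completeness for all soluble influence diagrams, using trees of path systems and graph transformations. Lemmas 5 and 6 are in substance fully observed cases of this theory, and we prove them directly.

**Graph Separation.** Soundness of the moralization criterion is due to Lauritzen et al. (1990), and its completeness is classical (see Meek, 1995). Soundness is the only result we import, and only Appendix C uses it.

## 3 Preliminaries

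**Full Time Graphs.** Fix a horizon $T$. The DAG $\mathcal G$ has a finite set of observations $\mathbf X_t$, an action $A_t$ and a reward $R_t$ at each time $t=0,\dots,T$. Edges never point backward in time, and rewards have no children. The action $A_t$ is a parent of $R_t$, and its other children lie in $\mathbf X_{t+1}$. Edges into actions describe the policy and are omitted. We write
$$H_t=\mathbf X_0\cup\dots\cup\mathbf X_t,$$
and use one symbol for a set of nodes and its vector of values.

Actions are *unrestricted* if each $A_t$ is a parent of every node in $\mathbf X_{t+1}$. The graph then limits only the influence of observations. XMG's parent-inclusion lemma uses this convention, and their synthetic environments follow it. We assume it only where stated.

**Models.** A *model* on $\mathcal G$ consists of a finite action set, a probability kernel for each observation given its parents, and a bounded mean reward $r_t$ depending on $\mathrm{pa}(R_t)$. Observations take values in standard Borel spaces, and a mechanism may ignore a parent. Sampling from the kernels in topological order expresses the causal Markov condition. We assume neither stationarity nor independent noise.

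The optimal values satisfy $V_{T+1}=0$ and
$$Q_t(h,a)=r_t(h,a)+\mathbb E[V_{t+1}(H_{t+1})\mid H_t=h,\ A_t=a],\qquad V_t(h)=\max_a Q_t(h,a).\tag{1}$$
XMG write (1) for a window of observations. The two versions coincide, by backward induction, when the window covers the lags of $\mathcal G$.

**Valid States.** A *state sequence* is a sequence of sets $\tilde S_t\subseteq H_t$. To treat all action sequences at once, we draw the actions independently and uniformly.

**Definition (Valid states, XMG).** A state sequence $\tilde S$ is *valid* in a model if the following hold almost surely at every time.

1. **Markov property.** $\mathbb P(\tilde S_{t+1}\mid \tilde S_0,A_0,\dots,\tilde S_t,A_t)=\mathbb P(\tilde S_{t+1}\mid\tilde S_t,A_t)$.
2. **Optimality preservation.** $\arg\max_a\tilde Q_t(\tilde S_t,a)=\arg\max_aQ_t(H_t,a)$. Here $\tilde Q$ and $\tilde V$ solve (1) for the process $\tilde S$, with mean rewards $\mathbb E[R_t\mid\tilde S_t,A_t]$.

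A sequence is *universally valid* if it is valid in every model on $\mathcal G$. Such a sequence is *minimal* if every sequence obtained from it by deleting one or more variables, at one or more times, is invalid in some model.

## 4 Minimal Markovian States & Their Exact Scope

Section 4.1 states the main theorem. Section 4.2 gives the counterexamples, and Section 4.3 gives the exact criteria.

### 4.1 From Recursion to Paths: Validity and Minimality

XMG's construction starts from $S_{T+1}=\emptyset$. Let $C_{t+1}$ consist of $S_{t+1}\cap\mathbf X_{t+1}$ and its ancestors in $\mathbf X_{t+1}$, with $C_{T+1}=\emptyset$. Then
$$S_t=H_t\cap\bigl(S_{t+1}\cup\mathrm{pa}(C_{t+1})\cup\mathrm{pa}(R_t)\bigr).\tag{2}$$
From now on, $S$ denotes this sequence.

A *$t$-path* is a directed path that ends at a reward $R_u$ with $u\ge t$ and has no vertex in $H_t$ after its first. Unrolling (2) shows that $S_t$ consists of the observations in $H_t$ that start a $t$-path (Lemma 4).

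Only some rewards bear on the choice of $A_t$. Call two of the actions $A_t,\dots,A_T$ *linked* if they have a common reward descendant. Let $\mathcal K_t$ be the connected component of $A_t$ under these links, and let $\mathcal R_t$ be the set of rewards descending from $\mathcal K_t$. Define
$$D_t=\{X\in H_t: X\text{ starts a }t\text{-path into }\mathcal R_t\}.$$
Then
$$H_t\cap\mathrm{pa}(R_t)\subseteq D_t\subseteq S_t.\tag{3}$$

**Theorem 1 (Validity and minimality of the backward construction).**

(a) *The sequence $S$ is universally valid.*

(b) *Suppose that actions are unrestricted and $S_0=D_0$. Then every universally valid sequence $\tilde S$ satisfies $S_t\subseteq\tilde S_t$ for all $t$. In particular, $S$ is minimal.*

The proof has three steps. We sample $S_{t+1}$ from $(S_t,A_t)$, force $D_t$ into the state by penalizing disagreement, and force the remaining variables in by the Markov property. The conclusion of (b) is stronger than XMG's, because $\tilde S$ need not be obtained from $S$ by deletion.

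**Remark (The condition at time 0).** The hypothesis $S_0=D_0$ cannot be weakened, since $S$ is never minimal without it (Corollary 3). With unrestricted actions, it holds whenever each $R_t$ with $t\ge1$ has a parent $Y_t\in\mathbf X_t$. Indeed, $A_{t-1}\to Y_t\to R_t\leftarrow A_t$ then links consecutive actions, so $\mathcal R_0$ contains every reward.

**Remark (Preserving values).** Suppose validity required equal $Q$-values instead of equal maximizers. Then Theorem 1 would hold on every graph, with neither hypothesis in (b). The proof of (a) already gives equal values. For (b), take $X\in S_t$, make it a fair bit, copy it along a $t$-path, and set all other observations and rewards to zero. Then $Q_t(H_t,a)=X$, while any $\tilde S_t$ omitting $X$ is constant.

### 4.2 Why the Printed Statements Need Correction

Each example has one observation $X_t$ per time step and unrestricted actions. We list only the edges leaving observations.

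**Example 1 (Minimality can fail).** Let $T=2$, with edges $X_0\to X_2\to R_2$. The construction returns
$$S=(\{X_0\},\{X_0\},\{X_2\}).$$
The smaller sequence $(\emptyset,\{X_0\},\{X_2\})$ is also universally valid. The Markov property is vacuous at $t=0$, and holds at $t=1$ because $\mathrm{pa}(X_2)=\{X_0,A_1\}$. The $Q$-functions at times 1 and 2 are unchanged. At time 0,
$$Q_0(x_0,a)=r_0(a)+V_1(x_0),\qquad \tilde Q_0(a)=r_0(a)+\mathbb E\,V_1(X_0),$$
and these have the same maximizers.

XMG's parent-inclusion lemma would use a variable at time 1 that compares $X_0$ with $A_0$. This graph has no such variable.

For the next two examples, recall the four conditions of XMG's Theorem 4.1.

- (i) The observed parents of $R_t$ lie in $\tilde S_t$.
- (ii) Close $\tilde S_{t+1}\setminus\tilde S_t$ under taking parents in $\mathbf X_{t+1}$. Every parent in $H_t$ of the resulting set lies in $\tilde S_t$.
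- (iii) If $\tilde S_{t+1}\setminus\tilde S_t$ meets $H_t$, then certain members of $\tilde S_0\cup\dots\cup\tilde S_t$, selected through maximal cliques, lie in $\tilde S_t$.
- (iv) No variable leaves the state and later returns.

**Example 2 (The conditions are not sufficient).** Add the edge $X_1\to R_1$ to Example 1, and take $\tilde S=(\emptyset,\{X_0,X_1\},\{X_2\})$. Conditions (i), (ii) and (iv) hold by inspection. Condition (iii) applies only at $t=0$, where it is automatic. Let the actions be binary, let $X_0$ be a fair bit, and put
$$R_0=0,\qquad X_1=A_0,\qquad R_1=\mathbf 1\{X_1=A_1\},\qquad R_2=X_2=\mathbf 1\{X_0=A_1\}.$$
Then $Q_0(x_0,a)=1+\mathbf 1\{a=x_0\}$, so the empty state does not preserve the optimal action.

**Example 3 (The conditions are not necessary).** Let $T=1$, with the single edge $X_0\to X_1$. The sequence $(\emptyset,\{X_1\})$ violates (ii). It is universally valid, because the Markov property is vacuous and each reward depends only on its own action.

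### 4.3 An Exact Graphical Criterion

In this subsection, $A_t$ may have any set of children in $\mathbf X_{t+1}$. For a state sequence $\tilde S$, put
$$\mathrm{Past}_t=\bigcup_{s<t}\bigl(\tilde S_s\cup\{A_s\}\bigr),\qquad \mathrm{Fut}_t=\{A_t\}\cup\bigcup_{s>t}\bigl(\tilde S_s\cup\{A_s\}\bigr).$$
Take the subgraph of $\mathcal G$ induced by all actions, all state variables and their ancestors. Its *moral graph* $M(\tilde S)$ is the undirected graph joining any two nodes of a common *family*, that is, a node together with its parents.

A set *separates* two others if it meets every path between them. Endpoints count, and paths may have length zero.

**Theorem 2 (Graphical criterion for valid states).** *A state sequence $\tilde S$ is universally valid if and only if the following hold for every $t$.*

1. **Decision inclusion.** $D_t\subseteq\tilde S_t$.
2. **Separation.** *$\tilde S_t$ separates $\mathrm{Past}_t$ from $\mathrm{Fut}_t$ in $M(\tilde S)$.*

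**Corollary 3 (Exact scope of minimality).** *The sequence $S$ is minimal if and only if, for every $t$ and every $X\in S_t\setminus D_t$, some path in $M(S)$ joins $\mathrm{Past}_t$ to $X$ and meets $S_t$ only in $X$.*

Since $\mathrm{Past}_0$ is empty, minimality always requires $S_0=D_0$. With unrestricted actions, Theorem 1 therefore covers every graph on which XMG's Theorem 4.2 is true. Corollary 3 covers the remaining choices of action edges.

# Appendix

## A Limitations

As in XMG, the graph is known and has no latent confounders. Minimality concerns subsets of observations and is a worst-case property over models, so a particular model may admit a smaller state. Our results do not bear on XMG's MOSE architecture or experiments.

We take finite action sets and bounded rewards so that (1) and the uniform policy are defined. The proof of Theorem 1(a) applies unchanged to any policy and to any setting in which (1) is defined.

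## B Technical Details in Section 4.1

### B.1 Proof of Theorem 1

We use two lemmas, proved at the end of this section.

**Lemma 4 (Path description).** *An observation in $H_t$ belongs to $S_t$ if and only if it starts a $t$-path.*

**Lemma 5 (Agreement model).** *For each $X\in D_t$ there is a model in which $X$ encodes a fair bit, the rest of $H_t$ is constant, and that bit is the unique optimal action at time $t$.*

**Step 1: Validity.** By (2),
$$\mathrm{pa}(C_{t+1})\subseteq C_{t+1}\cup S_t\cup\{A_t\},\qquad S_{t+1}\subseteq C_{t+1}\cup S_t,\qquad \mathrm{pa}(R_t)\subseteq S_t\cup\{A_t\}.$$
Given $H_t$ and $A_0,\dots,A_t$, sample $C_{t+1}$ in topological order. By the first inclusion, this reads only $S_t$ and $A_t$. By the second, it determines $S_{t+1}$. So the law of $S_{t+1}$ given the entire history depends only on $(S_t,A_t)$, which implies the Markov property.

By the third inclusion, $r_t$ also depends only on $(S_t,A_t)$. Backward induction in (1) now shows that $Q_t(H_t,a)$ equals the $Q$-function of the process $S$ at $(S_t,a)$. This proves (a).

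**Step 2: Variables needed for the decision.** Let $\tilde S$ be universally valid. If $X\in D_t\setminus\tilde S_t$, then in the model of Lemma 5 the state $\tilde S_t$ is constant and the optimal action is not. This violates optimality preservation. Hence $D_t\subseteq\tilde S_t$ for all $t$.

**Step 3: Variables kept for later.** Now assume the hypotheses of (b). Suppose $X\in S_t\setminus\tilde S_t$, with $t$ as large as possible. Step 2 gives $X\notin D_t$. It also gives $S_0=D_0\subseteq\tilde S_0$, so $t\ge1$.

Every node of $C_{t+1}$ is a child of $A_t$ and, by Lemma 4, an ancestor of a reward. Its parents in $H_t$ therefore belong to $D_t$, as do those of $R_t$. So (2) leaves only the possibility $X\in S_{t+1}$. By the choice of $t$, we get $X\in\tilde S_{t+1}$.

Let $s\le t$ be the time of $X$. Take binary actions and make every other observation constant.

- If $s\ge1$, put $X=A_{s-1}$.
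- If $s=0$, let $X$ be a fair bit. Iterating (2) gives $X\in S_0\subseteq\tilde S_0$.

In both cases, the coordinate $X$ of $\tilde S_{t+1}$ is a fair bit given $(\tilde S_t,A_t)$, but is determined by the earlier states and actions. This contradicts the Markov property and proves (b). ∎

### B.2 Proof of Lemma 4

We use backward induction. A $t$-path from $H_t$ to $R_t$ is a single edge. This accounts for the term $\mathrm{pa}(R_t)$ in (2) and settles $t=T$.

Cut any other $t$-path from $X\in H_t$ at its last vertex $Y$ in $H_{t+1}$. The second piece is a $(t+1)$-path, so $Y\in S_{t+1}$. Either $X=Y$, or the first piece continues from $X$ inside $\mathbf X_{t+1}$ and $X\in\mathrm{pa}(C_{t+1})$. In both cases $X\in S_t$.

Conversely, let $X\in H_t$ lie in $S_{t+1}\cup\mathrm{pa}(C_{t+1})$. It has a directed path, possibly of length zero, to some $Y\in S_{t+1}$, with all vertices after $X$ in $\mathbf X_{t+1}$. Appending a $(t+1)$-path from $Y$ gives a $t$-path. ∎

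### B.3 Proof of Lemma 5

Take binary actions, and let observations take subsets of $\{0,1\}$ as values. Read an action $a$ as the set $\{a\}$.

- Put $X=\{x\}$ for a fair bit $x$, and give the rest of $H_t$ the value $\emptyset$.
- Let each observation after time $t$ be the union of its parents' values.
- For $u\ge t$, put $R_u=-1$ if the union of its parents' values is $\{0,1\}$. Rewards are zero in all other cases.

The future is deterministic given $x$ and the actions. For $u\ge t$, we have $R_u=0$ exactly when those among $X,A_t,\dots,A_T$ that start a $t$-path to $R_u$ all hold the same bit.

Playing $x$ from time $t$ onward earns the maximum total, zero. Conversely, a total of zero forces linked actions to agree, so all actions in $\mathcal K_t$ equal $A_t$. Since $X\in D_t$, it also forces one of them to equal $x$. Thus $x$ is the unique optimal action at time $t$. ∎

**Remark (Positivity).** The models in Steps 2 and 3 have two actions and at most four values per observation. They can be realized with independent noise, so they satisfy XMG's noise assumption. To make them strictly positive, mix each observation kernel with a small multiple of the uniform distribution. The $Q$-values are continuous in the kernels, as are probabilities conditioned on events of positive probability. Both violations therefore persist.

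## C Technical Details in Section 4.3

### C.1 Proof of Theorem 2

We again use two lemmas, proved at the end of the section.

**Lemma 6 (Splitting).** *In every model, $Q_t(H_t,a)=f_t(D_t,a)+g_t(H_t)$ for some bounded functions $f_t$ and $g_t$.*

**Lemma 7 (Separation).** *Let $B,C,E$ be possibly overlapping sets of observations and actions. Then $B\perp\!\!\!\perp E\mid C$ in every model if and only if $C$ separates $B$ from $E$ in the moral graph of $B\cup C\cup E$ and its ancestors.*

Each action is independent of everything before it. The Markov property therefore says that, given $(\mathrm{Past}_t,\tilde S_t)$, the pair $(A_t,\tilde S_{t+1})$ is drawn from a kernel depending only on $\tilde S_t$. Composing these kernels gives
$$\mathrm{Past}_t\perp\!\!\!\perp\mathrm{Fut}_t\mid\tilde S_t\qquad\text{for all }t.$$
Conversely, these independences imply the Markov property. By Lemma 7, Condition 2 is thus equivalent to the Markov property holding in every model.

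Condition 1 is necessary by Step 2 of Appendix B.1, which uses neither hypothesis of Theorem 1(b).

It remains to show that a Markov sequence satisfying Condition 1 preserves optimality. Put $I_t=(\mathrm{Past}_t,\tilde S_t)$. We prove by backward induction that
$$\tilde Q_t(\tilde S_t,a)=\mathbb E[Q_t(H_t,a)\mid I_t].\tag{4}$$
By Lemma 6 and Condition 1, the right side equals $f_t(D_t,a)+\mathbb E[g_t(H_t)\mid I_t]$. So (4) implies that $\tilde Q_t$ and $Q_t$ have the same maximizers, and that $\tilde V_t(\tilde S_t)=\mathbb E[V_t(H_t)\mid I_t]$.

Assume this last identity at time $t+1$; for $t=T$, both continuation values are zero. By the independence of $A_t$ and the tower property,
$$\mathbb E[Q_t(H_t,a)\mid I_t]=\mathbb E[r_t+V_{t+1}(H_{t+1})\mid I_t,A_t=a]=\mathbb E[r_t+\tilde V_{t+1}(\tilde S_{t+1})\mid I_t,A_t=a].$$
By (3) and Condition 1, $r_t$ is a function of $(\tilde S_t,A_t)$. The Markov property then turns the last expression into $\tilde Q_t(\tilde S_t,a)$, which proves (4). ∎

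### C.2 Proof of Corollary 3

Suppose $D_t\subseteq\tilde S_t\subseteq S_t$ for all $t$. By (3) and Lemma 4, the vertices of $M(\tilde S)$ are the actions and the observed ancestors of rewards. Hence $M(\tilde S)=M(S)$. Also, $S$ satisfies both conditions of Theorem 2, by Theorem 1(a).

Suppose some $X\in S_t\setminus D_t$ has no path of the stated kind. Delete $X$ from $S_t$ alone. Decision inclusion still holds. At every other time the separator is unchanged, and the sets to be separated can only shrink. At time $t$, a path from $\mathrm{Past}_t$ to $\mathrm{Fut}_t$ avoiding $S_t\setminus\{X\}$ would have to contain $X$. Its initial segment would be a path of the excluded kind. So the smaller sequence is universally valid, and $S$ is not minimal.

Conversely, suppose all the stated paths exist, and let $\tilde S\ne S$ be a universally valid sequence obtained by deletion. Choose $X\in S_t\setminus\tilde S_t$ with $t$ as small as possible. The two sequences have the same $\mathrm{Past}_t$, and $X\notin D_t$. So some path in $M(S)=M(\tilde S)$ joins $\mathrm{Past}_t$ to $X$ and avoids $\tilde S_t$.

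By Lemma 4 and (3), $X$ starts a $t$-path to some $R_u$ with $u>t$. This path avoids $\tilde S_t$, and its last observation lies in $D_u\subseteq\tilde S_u$. Following the first path and then the second, up to that observation, violates separation. ∎

### C.3 Proof of Lemma 6

For a set $\mathcal R$ of rewards, let $Q^{\mathcal R}$ solve (1) after the other rewards are set to zero and their incoming edges are deleted. Lemma 4 and Step 1 of Appendix B.1 apply to this graph, since neither needs the edges $A_s\to R_s$. They give two facts.

- $Q_s^{\mathcal R}(h,a)$ depends on $h$ only through the observations that start an $s$-path into $\mathcal R$.
- If $A_s$ has no descendant in $\mathcal R$, then $Q_s^{\mathcal R}(h,a)$ does not depend on $a$. Indeed, in the modified graph $A_s$ is then a parent of neither $R_s$ nor any node of $C_{s+1}$.

Take $\mathcal R=\mathcal R_t$, and let $\mathcal R'$ be its complement. For $s\ge t$, the reward descendants of $A_s$ all lie in $\mathcal R$ if $A_s\in\mathcal K_t$, and all lie in $\mathcal R'$ otherwise. So one of $Q_s^{\mathcal R}$ and $Q_s^{\mathcal R'}$ is constant in $a$, and the maximum of their sum is the sum of their maxima. Backward induction gives
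$$Q_s=Q_s^{\mathcal R}+Q_s^{\mathcal R'}\qquad(s\ge t).$$
At $s=t$, the first term depends only on $(D_t,a)$, and the second does not depend on $a$. ∎

### C.4 Proof of Lemma 7

Lauritzen et al. (1990) prove the following. Suppose each node of a finite DAG is independent of its nondescendants given its parents. Then, for disjoint sets, separation in the moral graph of their ancestral set implies conditional independence. Applying this to $B\setminus C$, $E\setminus C$ and $C$ gives the "if" direction. These sets are disjoint, because separation of paths of length zero forces $B\cap E\subseteq C$.

For the converse, let $\Gamma$ be a path from $B$ to $E$ that avoids $C$. Give every node an independent fair bit, the bit of an action being the action itself. Each observation records its bit and a flag. The flag is raised if a parent's flag is raised, or if two vertices of $\Gamma$ in the observation's family have different bits.

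Let $\mathcal E$ be the event that no flag in $B\cup C\cup E$ is raised. Flags are inherited, so on $\mathcal E$ none is raised in the ancestral set. Consecutive vertices of $\Gamma$ share a family in that set. Hence $\mathcal E$ is exactly the event that all bits on $\Gamma$ agree, and it has positive probability.

The indicator of $\mathcal E$ is a product of a function of $B$, a function of $C$ and a function of $E$. So $B\perp\!\!\!\perp E\mid C$ would remain true after conditioning on $\mathcal E$. But on $\mathcal E$, the value of $C$ reveals only bits off $\Gamma$. The common bit on $\Gamma$ thus remains fair given $C$, and both $B$ and $E$ reveal it. This contradicts conditional independence. ∎
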